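# How large must a learned working model be to debias every linear functional?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive debiased machine learning (ADML) learns a working model for a regression function and then treats that model as fixed. A least-squares fit in the model, such as an isotonic calibration, debiases all linear functionals for their working targets. A model approximation error remains, and existing theory controls it by restricting the Riesz representer. We determine how large the model must be for this error to be negligible for *every* continuous linear functional, when the regression on a given score is monotone. Dimension of order $n^{2/3}$ is necessary and sufficient, whereas a model chosen without the outcomes needs dimension of order $n$. Our model is a tuning-free refinement of isotonic regression. It gives a single fit that converges in $L^2$ at rate $n^{-1/6}$ and is an efficient plug-in for every square-integrable representer. No estimator with root-$n$ plug-ins for all such representers has a faster rate. None is even consistent if it is linear in the outcomes, or if monotonicity is weakened to bounded variation. We also find the optimal rate under every stronger moment condition on the representer.

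## 1. Introduction

A fitted regression function is often used for many purposes. A risk score may be averaged over several treatment policies, and a treatment effect curve may be transported to populations that were unknown when it was estimated. Debiased machine learning gives valid inference for each such functional through a correction built from its Riesz representer (Chernozhukov, Newey and Singh, 2022). It would be simpler to release one fit that needs no correction.

The ADML framework of van der Laan, Carone, Luedtke and van der Laan (2023), hereafter LCLL, suggests how to obtain one. Isotonic calibration of a score is least squares in a learned model of step functions. It therefore solves the influence function equation of every linear functional in that model (LCLL, Example 3 and Section 6.1). The resulting working target differs from the fixed target by a *model approximation error*. LCLL show that this error is an inner product of two residuals, one for the regression and one for the representer. For calibration, they control it through a Lipschitz condition.

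The debiasing step thus serves all functionals at once, but the approximation step serves only those with regular representers. This distinction matters under limited overlap, where representers are unbounded inverse probability weights. We ask whether one learned model can make the approximation error negligible for every continuous linear functional, and how large that model must be.

The requirement is severe. A square-integrable representer may be approximated arbitrarily slowly, so the regression residual has to supply the whole factor $n^{-1/2}$. Yet a monotone regression can be estimated only at rate $n^{-1/3}$. We show that the data nevertheless identify a linear space of dimension $o(n)$ that contains the regression to within $n^{-1/2}$.

### 1.1 Contributions of this work

1. We construct a working model of dimension $O(n^{2/3})$ whose approximation error is $o_p(n^{-1/2})$ for every monotone regression and every square-integrable representer. Neither function needs to be continuous.

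2. Refitting in this model gives one estimator that is an efficient plug-in for all these functionals and converges in $L^2$ at rate $n^{-1/6}$.

3. We prove that the dimension is optimal among all linear working models and that the rate is optimal among all estimators. The lower bounds assume only pointwise convergence in probability. We also obtain matching bounds for representers in $L^p$, $p>2$.

4. We show that data-driven model selection and the shape constraint are both needed. Without either one, consistency is incompatible with root-$n$ plug-in estimation of all continuous linear functionals.

The closest earlier result is that of Bickel and Ritov (2003). They showed that a minimax-rate estimator cannot have root-$n$ plug-ins for all bounded representers. Positive results under monotonicity assume representers of bounded variation or of Hölder smoothness above $1/2$ (Söhl, 2015; Mukherjee and Sen, 2019). We remove all regularity of the representer and find the exact loss in rate that this entails. Appendix A discusses further work.

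Section 2 states the problem. Section 3 constructs the model, and Section 4 studies the resulting estimator. Section 5 gives the lower bounds. Proofs are in Appendices B–D.

## 2. Universal calibration

### 2.1 Preliminaries

We condition on a real-valued score trained on separate data, and assume that it has a continuous distribution. Let $T$ be the score transformed by its distribution function. Our estimator only compares score values, so this transformation need not be known.

We observe $n$ independent copies of $(T,Y)$. For convenience $n$ is even, and we set $N=n/2$. The *calibration curve* is $f(t)=E(Y\mid T=t)$, and $\varepsilon=Y-f(T)$. Norms and inner products refer to Lebesgue measure on $(0,1)$. The letter $C$ denotes an absolute constant that may change between occurrences.

The target is $\psi(f)$ for a linear functional $\psi$. We use three conditions.

- **(A1)** *Sampling:* $T$ is uniform on $(0,1)$, and $Y\in[0,1]$.
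- **(A2)** *Monotonicity:* $f$ is nondecreasing.
- **(A3)** *Continuity of the functional:* $\psi(g)=\langle\alpha,g\rangle$ for some $\alpha\in L^p$, where $2\le p\le\infty$.

Throughout, $q\in[1,2]$ satisfies $1/p+1/q=1$. The principal case is $p=q=2$, which covers all functionals that are continuous on $L^2$.

In the notation of LCLL, $\psi(g)=E[m(W,g\circ T)]$. By their Theorem 4, $\psi(f)$ equals the original parameter if either the full outcome regression or the full representer is a function of the score. Otherwise there is an additional error due to the score itself, which we do not study.

**Example 1 (Counterfactual mean).** Calibrate a covariate score among treated units, and let $\psi$ average the curve over the whole population. Then $\alpha(t)=P(A=1)/P(A=1\mid T=t)$. For finite $p$, Condition (A3) says that $E[P(A=1\mid T)^{1-p}]<\infty$. The case $p=2$ is the usual condition for a finite efficiency bound, and $p=\infty$ is strict overlap.

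**Example 2 (Transported treatment effects).** In a trial with equal randomization, use the outcome $AY+(1-A)(1-Y)$. Then $2f-1$ is the average treatment effect given the score. Each target population defines a functional, whose representer is the density of $T$ in that population.

### 2.2 Overview of results

Let $\mathcal H_n\subset L^2$ be a learned linear model, with orthogonal projection $\operatorname{Proj}_n$. Its model approximation error is

$$
\psi(\operatorname{Proj}_nf)-\psi(f)=-\langle\alpha-\operatorname{Proj}_n\alpha,\ f-\operatorname{Proj}_nf\rangle. \tag{1}
$$

A *calibrator* is any sequence of $L^2$-valued estimators $\hat f_n$, possibly randomized. We call it **$L^p$-universal** over a class of curves if

$$
\langle\alpha,\hat f_n-f\rangle=O_p(n^{-1/2})
$$

for each $\alpha\in L^p$ and each distribution satisfying (A1) whose curve lies in the class. No uniformity is required. A calibrator is *linear* if $\hat f_n=\sum_iY_i\omega_i$, where the functions $\omega_i$ may depend on the scores but not on the outcomes.

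The table summarizes our results for monotone curves. The dimensions are the smallest for which (1) is $O_p(n^{-1/2})$ for all $\alpha\in L^p$. The rates are the best $L^2$ rates of $L^p$-universal calibrators.

| | $p=2$ | $2<p<\infty$ |
|---|---|---|
| Dimension, learned model | $n^{2/3}$ | $n^{(2+q)/6}$ |
| Dimension, model chosen without outcomes | $n$ | $n^{q/2}$ |
| Rate, any calibrator | $n^{-1/6}$ | $n^{-(4-q)/12}$ |
| Rate, linear calibrator | inconsistent | $n^{-(2-q)/4}$ |

For $p=\infty$, both rates equal $n^{-1/4}$. Learning the model therefore improves the rate exactly when unbounded representers are allowed.

## 3. Model approximation error

### 3.1 Proposed working model

We use isotonic regression to find where the curve may jump, and place finer bins near those locations. Sort the first $N$ observations so that $T_{(1)}<\dots<T_{(N)}$, and let $L=\lceil N^{1/3}\rceil$.

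1. Compute the isotonic fitted values $\tilde\theta_1\le\dots\le\tilde\theta_N$.

2. Call a rank $k\in\{1,\dots,N\}$ an *anchor* if $k\in\{1,N\}$, if $k$ is a multiple of $L^2$, or if $\lfloor L\tilde\theta_k\rfloor<\lfloor L\tilde\theta_{k+1}\rfloor$.

3. For each $w\in\{1,2,4,\dots\}$ with $w\le L^2$, set
$$
s_w=\min\big\{w,\ \lceil N^{1-q/2}w^{(q-1)/2}\rceil\big\}.
$$
Cut at $T_{(k+js_w)}$ for every anchor $k$ and integer $j$ such that $|j|s_w\le5w$ and $1\le k+js_w\le N$.

Let $\mathcal B$ be the resulting partition of $(0,1]$ into left-open intervals, and let $\mathcal H_n$ be the span of their indicators. For $p=2$ the rule is simple: *at $d$ ranks from the nearest anchor, use bins of at most about $\sqrt d$ observations.*

### 3.2 Approximation at the parametric rate

**Theorem 1 (A learned model for all functionals).** *The model satisfies $\dim\mathcal H_n\le Cn^{(2+q)/6}$. Under (A1) and (A2),*

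$$
E\|f-\operatorname{Proj}_nf\|_q^q\le Cn^{-q/2}.
$$

*If $p<\infty$, the model approximation error (1) is $o_p(n^{-1/2})$ for every $\alpha\in L^p$.*

To see the mechanism, take $p=2$. A jump of height $h$ typically has an anchor within about $h^{-2}$ ranks. Its bin then has at most about $h^{-1}$ observations, so the jump contributes about $h^2\cdot h^{-1}/n=h/n$ to the squared error. The heights sum to at most one. A prespecified partition cannot exploit this, because it must allow for a large jump anywhere.

## 4. Large-sample theory

### 4.1 Proposed estimator

We refit on the second half of the sample. Some bins may contain no refitting observations, so we use the following convention. For each $t$, let $t^+$ be the smallest refitting score that is at least $t$, or the largest refitting score if there is none. Let $\hat f(t)$ be the mean refitting outcome in the bin containing $t^+$. Repeat the construction with the two halves exchanged, and let $\hat f_n$ be the average of the two fits.

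For variance estimation, let $\tilde B=\{t:t^+\in B\}$, and let $n_B$ be the number of refitting observations in $B$. Give each of them the weight $a_i=N\psi(1_{\tilde B})/n_B$. Define $\hat\sigma_n^2$ as the average of $a_i^2\{Y_i-\hat f(T_i)\}^2$ over both refits.

### 4.2 Asymptotic linearity and efficiency

**Theorem 2 (Simultaneous efficiency).** *Assume (A1) and (A2).*

*(i) For all $n$ and all $\alpha\in L^p$,*

$$
E\|\hat f_n-f\|_2^2\le Cn^{-(4-q)/6},\qquad E|\psi(\hat f_n)-\psi(f)|\le C\|\alpha\|_p\,n^{-1/2}.
$$

*(ii) If $p<\infty$, then for every $\alpha\in L^p$,*

$$
\psi(\hat f_n)-\psi(f)=\frac1n\sum_{i=1}^n\alpha(T_i)\varepsilon_i+o_p(n^{-1/2}),\qquad\hat\sigma_n^2\to_pE[\alpha(T)^2\varepsilon^2].
$$

*(iii) Suppose (A2) is replaced by bounded variation of $f$. For the estimator constructed with $p=2$, the conclusions of (ii) still hold for every $\alpha\in L^4$.*

The function $\alpha(T)\varepsilon$ is the nonparametric efficient influence function for a known $\psi$. Wald intervals are therefore asymptotically valid whenever its variance is positive. This holds at every monotone curve, including those with jumps, flat pieces or a singular part. Part (iii) shows that a failure of monotonicity is harmless when overlap is moderately good.

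**Remark 1.** Suppose $\psi(g)=E[m(W,g\circ T)]$ is estimated by an average over an independent sample of comparable size. Suppose also that $E[m(W,g\circ T)^2]\to0$ when $g$ is uniformly bounded and $\|g\|_2\to0$. By consistency of $\hat f_n$ and Chebyshev's inequality, the only additional first-order term is the average of $m(W,f\circ T)-\psi(f)$. The condition holds in both examples, where the second moment is $\int\alpha g^2$.

## 5. Optimality and the need for model selection

### 5.1 A lower bound for all calibrators

**Theorem 3 (Optimal rate).** *Let $2\le p\le\infty$, and let $\hat f_n$ be any calibrator that is $L^p$-universal over monotone curves. For every positive sequence $r_n=o(n^{-(4-q)/12})$, there is a fixed monotone curve, with binary outcomes, at which $\|\hat f_n-f\|_2$ is not $O_p(r_n)$.*

The proof uses curves with about $n^{1/3}$ jumps of height about $n^{-1/3}$. Each jump can be located only to within a window of length about $n^{-1/3}$. For $p=2$, universality requires resolving the jumps at scale $n^{-2/3}$. The estimator cannot tell where this resolution is needed, so it incurs the corresponding variance everywhere.

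In particular, a calibrator with a rate $o(n^{-1/4})$ over monotone curves cannot be universal even for bounded representers. This applies to ordinary isotonic calibration, so some restriction on the representer, such as the one in LCLL, is needed for it.

**Remark 2.** For $p=2$, the same proofs give a full trade-off. If all functionals are required to converge at rate $n^{-\beta}$, with $1/3<\beta\le1/2$, the optimal $L^2$ rate is $n^{\beta-2/3}$. The product of the two rates is thus $n^{-2/3}$. For the upper bound, replace $N^{1-q/2}$ by $N^{1-2\beta}$ in $s_w$. For the lower bound, replace $\sqrt n$ by $n^\beta$ in (8) and in the choice of $J$ in the proof of Theorem 3.

### 5.2 Linear calibrators and bounded variation

**Theorem 4 (Selection and shape are both needed).**

*(i) Suppose a linear calibrator is $L^p$-universal over monotone curves. At $f\equiv1/2$ with binary outcomes, there is $c>0$ such that*

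$$
\liminf_nP\big(\|\hat f_n-f\|_2\ge cn^{-(2-q)/4}\big)>0.
$$

*This rate is attained over monotone curves by a linear $L^p$-universal calibrator.*

*(ii) Any calibrator that is $L^2$-universal over curves of total variation at most one is inconsistent in $L^2$ at some such curve.*

Lipschitz, monotone and bounded variation classes all have minimax rate $n^{-1/3}$, but $L^2$-universality separates them. On Lipschitz curves, bins of $\sqrt n$ observations attain it with rate $n^{-1/4}$ (Appendix C). On monotone curves the best rate is $n^{-1/6}$. On curves of bounded variation, consistency is impossible. The last statement applies to the highly adaptive lasso under any rule for undersmoothing.

### 5.3 Size of the working model

**Corollary 1 (Optimal dimension).** *Let $2\le p<\infty$. Let $\mathcal H_n$ be any finite-dimensional linear model selected measurably from $N$ observations. Suppose that (1) is $O_p(n^{-1/2})$ whenever (A1)–(A3) hold.*

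*(i) For every positive sequence $d_n=o(n^{(2+q)/6})$, there is a monotone curve at which $\dim\mathcal H_n$ is not $O_p(d_n)$.*

*(ii) If $\mathcal H_n$ does not depend on the outcomes, then $\dim\mathcal H_n$ is not $o_p(n^{q/2})$.*

Theorem 1 attains the first bound, and the equal-count bins of Appendix C attain the second.

## 6. Conclusion and practical considerations

For monotone calibration curves, one learned model can support efficient inference on every continuous linear functional. This reveals a benefit of ADML that is separate from superefficiency: it achieves a guarantee that no consistent linear smoother can provide.

The loss in $L^2$ accuracy is the cost of serving all functionals with one fit. When a single functional is known in advance, a targeted correction avoids it. When prediction is the only goal, ordinary isotonic regression has the better rate. Our fit need not be monotone, and it does not exploit flat pieces to reduce variance.

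We have treated a fixed, one-dimensional score and bounded outcomes. Optimal constants, finite-sample performance and the error from learning the score remain to be studied.

## References

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions*. Wiley.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31, 1033–1053.

Chernozhukov, V., Newey, W. K. and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. *Econometrica* 90, 967–1027.

Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2020). The bias of isotonic regression. *Electron. J. Statist.* 14. arXiv:1908.04462.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51. arXiv:2006.00278.

DeVore, R. A. (1998). Nonlinear approximation. *Acta Numerica* 7, 51–150.

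García Meixide, C., Wang, M., Schuler, A. and van der Laan, M. J. (2026). Highly adaptive empirical risk minimization with principal components. arXiv:2603.18204.

Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *Ann. Statist.* 42, 625–653.

Mukherjee, R. and Sen, B. (2019). On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density. *Electron. J. Statist.* 13. arXiv:1808.07915.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* 25, 2555–2591.

Söhl, J. (2015). Uniform central limit theorems for the Grenander estimator. *Electron. J. Statist.* 9, 1404–1423.

van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544. Numbering refers to the revised version.

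van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Laan, L. and van der Laan, M. (2026). Calibeating prediction-powered inference. arXiv:2604.21260.

van der Laan, M. J., Benkeser, D. and Cai, W. (2019). Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. arXiv:1908.05607.

Zadrozny, B. and Elkan, C. (2001). Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *Proc. ICML*.

## Appendix A. Expanded related work

*Plug-in efficiency.* Undersmoothed sieves give efficient plug-in estimators under approximation conditions on the regression and the representer (Shen, 1997; Newey and Robins, 2018). Results for highly adaptive estimators likewise place conditions on the representer or the canonical gradient (van der Laan, Benkeser and Cai, 2019; García Meixide et al., 2026). Theorem 4(ii) shows that square integrability alone cannot replace such conditions.

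*Isotonic estimation and calibration.* Jankowski (2014), Söhl (2015) and Mukherjee and Sen (2019) study functionals of the Grenander estimator. Dai et al. (2020) characterize the pointwise bias of isotonic regression. Calibration is used for debiasing by van der Laan, Luedtke and Carone (2024) and by van der Laan and van der Laan (2026). Our refitting step is histogram binning (Zadrozny and Elkan, 2001), combined with the sample splitting suggested in LCLL's conclusion. Refining a mesh near singularities is classical in approximation theory (DeVore, 1998). Here the refinement is set by the statistical uncertainty in their locations.

*Lower bounds.* Aligning the functional with a random perturbation of the truth is an idea from Bickel and Ritov (2003). Derumigny and Schmidt-Hieber (2023) bound integrated variance under a bias constraint for smoothness classes in white noise. Our construction also hides the locations of the perturbations, which produces the exponent $1/6$, and it requires no moments of the estimator. The passage from pointwise to uniform statements uses the classical Baire and Banach–Steinhaus arguments.

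## Appendix B. Proofs for Section 3

Take $f$ to be right-continuous. Let $\nu$ be its total variation measure on $(0,1)$, with total mass $V$. Under (A2), $V\le1$. For an interval $B$, let $|B|$ be its length and $\nu_B$ the $\nu$-mass of its interior. Almost surely, no score falls on an atom of $\nu$ or on a given point. For a sample of size $N$, put $T_{(0)}=0$ and $T_{(N+1)}=1$.

**Lemma 1 (Spacings).** *For $t\in[0,1]$, define*

$$
H_t=\max\Big\{\frac{N(T_{(v)}-T_{(u)})}{v-u}:\ u<v,\ T_{(u)}\le t\le T_{(v)}\Big\}.
$$

*Then $EH_t^2\le32$. The largest spacing is $O_p(\log N/N)$. Moreover, $N(T_{(v)}-T_{(u)})/(v-u)\to_p1$ uniformly over $v-u\ge N^{1/6}$.*

*Proof.* The spacings are exchangeable, so $T_{(j)}/j$, for $1\le j\le N+1$, is a reverse martingale. Doob's inequality gives

$$
E\max_j(NT_{(j)}/j)^2\le4N^2ET_{(1)}^2\le8.
$$

The points $(T_i-t)\bmod1$ are again independent and uniform. For $u,v$ as in the definition of $H_t$, the distance $T_{(v)}-t$ is at most their $(v-u)$th order statistic. By reflection, the same argument bounds $t-T_{(u)}$. Thus $H_t$ is at most the sum of two variables whose second moments are at most 8.

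For the remaining claims, write the spacings as independent standard exponentials divided by their sum. The largest exponential is $O_p(\log N)$. Chernoff's inequality and a union bound over $O(N^2)$ runs control all averages of at least $N^{1/6}$ consecutive exponentials. ∎

**Proof of Theorem 1.**

*Step 1: the number of bins.* There are at most $2L+2$ anchors. Each contributes at most $10w/s_w+1$ cuts at scale $w$, and $w/s_w\le1+N^{q/2-1}w^{(3-q)/2}$. Summing over the dyadic scales gives

$$
\#\mathcal B\le CL\big(1+\log N+N^{q/2-1}L^{3-q}\big)\le CN^{(2+q)/6}.
$$

*Step 2: the bin containing a point.* Fix $t\in(0,1)$, and let $i$ satisfy $T_{(i)}<t\le T_{(i+1)}$. Write the bin containing $t$ as $B(t)=(T_{(u)},T_{(v)}]$. Let $d\le L^2$ be the distance from $i$ to the nearest anchor.

If $d\le1$, the cuts at scale $w=1$ give $v-u=1$. Otherwise, let $\hat w$ be the power of two with $2\hat w\le d<4\hat w$. Since $1$ and $N$ are anchors, the ranks $i\pm2\hat w$ lie in $[1,N]$. Two consecutive cuts at scale $\hat w$ around the nearest anchor enclose $[i,i+1]$. Hence

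$$
v-u\le s_{\hat w}\le2N^{1-q/2}\hat w^{(q-1)/2},\qquad i-\hat w\le u<v\le i+\hat w. \tag{2}
$$

In all cases $v-u\le CN^{(4-q)/6}$, and $|B(t)|\le H_t(v-u)/N$. Lemma 1 now gives, for any curve of bounded variation,

$$
\max_B|B|\to_p0,\qquad E\sum_B|B|\nu_B\le\int E|B(t)|\,\nu(dt)\le CVN^{-(2+q)/6}. \tag{3}
$$

*Step 3: a large increment forces a nearby anchor.* Assume (A2) and condition on the scores. Put $\theta_k=f(T_{(k)})$. For each scale $w$ with $i\pm2w\in[1,N]$, define

$$
x_w=\sqrt w\,(\theta_{i+w}-\theta_{i-w}).
$$

These numbers are now nonrandom, and monotonicity gives $x_{2w}\ge\sqrt2\,x_w$.

Let $\bar Y_{a:b}$ denote the mean outcome over ranks $a,\dots,b$, and define $\bar\varepsilon_{a:b}$ similarly. The min–max formula (Barlow et al., 1972) states that

$$
\tilde\theta_k=\max_{a\le k}\min_{b\ge k}\bar Y_{a:b}=\min_{b\ge k}\max_{a\le k}\bar Y_{a:b}.
$$

Take $a=i+w+1$ in the first expression and $b=i-w$ in the second. This gives

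$$
\tilde\theta_{i+2w}\ge\theta_{i+w}-M_w^+,\qquad\tilde\theta_{i-2w+1}\le\theta_{i-w}+M_w^-,
$$

where

$$
M_w^+=\max_{b\ge i+2w}|\bar\varepsilon_{(i+w+1):b}|,\qquad M_w^-=\max_{a\le i-2w+1}|\bar\varepsilon_{a:(i-w)}|.
$$

The errors are conditionally independent, centered and bounded by one. Applying Doob's inequality to averages whose lengths lie in $[2^jw,2^{j+1}w)$ yields

$$
E(M_w^\pm)^2\le\sum_{j\ge0}\frac{4\cdot2^{j+1}w}{(2^jw)^2}=\frac{16}w.
$$

On the event $\hat w=w$, none of the ranks $i-2w+1,\dots,i+2w-1$ is an anchor. Therefore $\tilde\theta_{i+2w}-\tilde\theta_{i-2w+1}\le1/L\le w^{-1/2}$, which implies

$$
x_w\le1+\sqrt w\,(M_w^++M_w^-).
$$

The right side has second moment at most 81. By Markov's inequality and the geometric growth of $x_w$,

$$
\sum_wx_w\,P(\hat w=w\mid\text{scores})\le\sum_{w:\,x_w>0}\min(x_w,\,81/x_w)\le C. \tag{4}
$$

*Step 4: conclusion.* By (2), $\nu_{B(t)}\le x_{\hat w}/\sqrt{\hat w}$ when $d\ge2$. Since $x^{q-1}\le1+x$, in all cases

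$$
(v-u)\,\nu_{B(t)}^{q-1}\le2N^{1-q/2}\Big(1+\sum_wx_w1\{\hat w=w\}\Big).
$$

The variable $H_t$ depends only on the scores. Thus (4) and Lemma 1 give $E[|B(t)|\nu_{B(t)}^{q-1}]\le CN^{-q/2}$. Integrating against $\nu$, we obtain

$$
E\sum_B|B|\nu_B^q\le CN^{-q/2}. \tag{5}
$$

The norm bound follows because $|f-\operatorname{Proj}_nf|\le\nu_B$ almost everywhere on $B$.

Finally, let $p<\infty$. The operator $\operatorname{Proj}_n$ is a contraction on $L^p$, and the mesh tends to zero by (3). Approximation by continuous functions gives $\|\alpha-\operatorname{Proj}_n\alpha\|_p\to_p0$. Hölder's inequality in (1) completes the proof. ∎

## Appendix C. Proofs for Section 4

In this appendix, $T_1,\dots,T_N$ and $H_t$ refer to the refitting sample. Let $\bar f$ be the conditional mean of $\hat f$ given these scores and the partition. Then

$$
\langle\alpha,\hat f-\bar f\rangle=\frac1N\sum_ia_i\varepsilon_i. \tag{6}
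$$

**Lemma 2 (Refitting).** *Fix a finite partition $\mathcal B$ into intervals, and let $f$ have total variation $V$. For $1\le\kappa\le2$,*

$$
E\frac1N\sum_ia_i^2\le C\|\alpha\|_2^2,\qquad E\|\hat f-\bar f\|_2^2\le\frac{C\,\#\mathcal B}N,\qquad E\|\bar f-f\|_\kappa^\kappa\le\frac{4V}N+4\sum_B|B|\nu_B^\kappa.
$$

*Proof.* For an occupied bin, put $\rho_B=N|\tilde B|/n_B$. The set $\tilde B$ consists of $n_B$ or $n_B+1$ consecutive spacings. Hence $\rho_B\le2H_t$ for every $t$ in its closure. By Cauchy–Schwarz,

$$
\frac1N\sum_ia_i^2\le\sum_B\rho_B\int_{\tilde B}\alpha^2\le2\int\alpha(t)^2H_t\,dt.
$$

Lemma 1 gives the first bound.

Given the scores, the mean of $\|\hat f-\bar f\|_2^2$ is at most $N^{-1}\sum_B\rho_B$. The closure of $\tilde B$ contains the left endpoint of $B$, which is nonrandom. Applying Lemma 1 at these endpoints gives the second bound.

For $t\in\tilde B$, we have

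$$
|\bar f(t)-f(t)|^\kappa\le2|f(t^+)-f(t)|+2\nu_B^\kappa.
$$

The integral of $|f(t^+)-f(t)|$ is at most $\int|D(z)|\,\nu(dz)$, where $D(z)$ is the spacing containing $z$. Here $E|D(z)|\le2/N$. Also, given $T_i$, its two adjacent spacings have expected total length at most $2/N$. It follows that $E|\tilde B|\le2|B|$, which proves the third bound. ∎

**Proof of Theorem 2.** It suffices to study one refit, since the expansions for the two halves average to the stated one.

*Part (i).* Lemma 2 and (5) give $E\|\bar f-f\|_q^q\le CN^{-q/2}$. Because $|\bar f-f|\le1$, the same bound holds for the squared $L^2$ norm. Therefore

$$
E\|\hat f-f\|_2^2\le CN^{(2+q)/6-1}+CN^{-q/2}\le CN^{-(4-q)/6}.
$$

The bound for functionals follows from (6), Lemma 2 and Hölder's inequality.

*Part (ii), bias.* Now $q>1$, so Lemma 2 and (3) give $E\|\bar f-f\|_1=o(N^{-1/2})$. For any bounded $\alpha'$,

$$
\sqrt N\,E|\langle\alpha,\bar f-f\rangle|\le C\|\alpha-\alpha'\|_p+\|\alpha'\|_\infty\,o(1).
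$$

Bounded functions are dense in $L^p$, so the left side tends to zero.

*Part (ii), stochastic term.* We claim that

$$
\frac1N\sum_i\{a_i-\alpha(T_i)\}^2\to_p0. \tag{7}
$$

The weights are linear in $\alpha$. By the first bound of Lemma 2, it suffices to treat continuous $\alpha$ on $[0,1]$. In that case, $|a_i-\alpha(T_i)|$ is at most $\|\alpha\|_\infty|\rho_B-1|$ plus the oscillation of $\alpha$ on $\tilde B$. The oscillations vanish uniformly in probability by (3) and Lemma 1.

Lemma 1 also gives $\rho_B\to_p1$ uniformly over bins with $n_B\ge N^{1/6}$. The other bins contain at most $N^{1/6}\#\mathcal B\le CN^{5/6}$ observations in total, and $\max_B\rho_B=O_p(\log N)$. Their contribution to (7) therefore vanishes. This proves the claim. Conditional Chebyshev's inequality in (6) now gives the expansion.

*Part (ii), variance estimation.* The mean of $N^{-1}\sum_i\{\hat f(T_i)-f(T_i)\}^2$ is at most

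$$
E\,\#\mathcal B/N+E\sum_B|B|\nu_B=o(1).
$$

Since $|\hat f-f|\le1$, truncating $\alpha$ gives $N^{-1}\sum_i\alpha(T_i)^2\{\hat f(T_i)-f(T_i)\}^2\to_p0$. Together with (7), this shows that $a_i\{Y_i-\hat f(T_i)\}-\alpha(T_i)\varepsilon_i$ vanishes in empirical $L^2$ norm. The law of large numbers gives the limit of $\hat\sigma_n^2$.

*Part (iii).* For $q=2$, Lemma 2 and (3) give $E\|\bar f-f\|_1\le CVN^{-2/3}$ without monotonicity. Hence

$$
E\|\bar f-f\|_{4/3}\le(E\|\bar f-f\|_1)^{3/4}=O(N^{-1/2}).
$$

The bias argument thus applies with $L^4$ in place of $L^p$. The rest of part (ii) did not use (A2). ∎

**Equal-count bins.** Suppose the first half is instead cut at every $s$th score. The resulting calibrator is linear, and each bin spans at most $s$ spacings. For monotone $f$, Lemma 1 gives $E\sum_B|B|\nu_B^q\le Cs/N$. Take $s=\lceil N^{1-q/2}\rceil$. The model then has dimension $O(N^{q/2})$ and satisfies (5). By Lemma 2, the calibrator is $L^p$-universal and has rate $N^{-(2-q)/4}$.

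For Lipschitz $f$, Lemma 1 gives $E\sum_B|B|\nu_B^2=O(s^2/N^2)$. Taking $s=\lceil\sqrt N\rceil$ gives $L^2$-universality with rate $N^{-1/4}$.

## Appendix D. Proofs for Section 5

### D.1 From pointwise to uniform bounds

**Lemma 3 (Uniform boundedness in probability).** *Let $X_n$ be random continuous linear functionals on a Banach space. Suppose $X_n(\alpha)=O_p(1)$ for every $\alpha$. Then there is $x<\infty$ such that*

$$
P(|X_n(\alpha)|>x\|\alpha\|)\le1/8\quad\text{for all }n\text{ and }\alpha.
$$

*The same holds for random continuous bilinear forms on two Banach spaces, with the product of the norms.*

*Proof.* The sets $\{\alpha:\sup_nP(|X_n(\alpha)|>k)\le1/32\}$, for $k\ge1$, are closed by Fatou's lemma and cover the space. By Baire's theorem, one contains a ball. Every sufficiently small vector is a difference of two points of that ball. A union bound and rescaling prove the claim. For bilinear forms, use a product of two balls and expand into four terms. ∎

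Write $P_f$ for the law of the sample with binary outcomes and curve $f$. Let $\mathcal F$ consist of the curves with values in $[1/4,3/4]$ that are monotone (for Theorem 3) or have variation at most one (for Theorem 4(ii)). In either case, $\mathcal F$ is convex, and it is closed in $L^2$ by Helly's theorem.

For a universal calibrator, Lemma 3 shows that each $f\in\mathcal F$ satisfies, for some positive integer $x$,

$$
P_f\big(\sqrt n\,|\langle\alpha,\hat f_n-f\rangle|>x\|\alpha\|_p\big)\le1/8\quad\text{for all }n\text{ and }\alpha. \tag{8}
$$

If the calibrator has rate $r_n$ at every $f\in\mathcal F$, we may also require

$$
P_f(\|\hat f_n-f\|_2>xr_n)\le1/8\quad\text{for all }n. \tag{9}
$$

For fixed $n$, the map $f\mapsto P_f$ is continuous in total variation. With Fatou's lemma, this shows that for fixed $x$ each condition defines a closed subset of $\mathcal F$. By Baire's theorem, a single $x$ works on a nonempty relatively open set $\mathcal U\subset\mathcal F$.

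Choose $f_0\in\mathcal U$. For sufficiently small $\eta>0$, the curve

$$
f_*(t)=(1-8\eta)f_0(t)+8\eta\,(3/8+t/4)
$$

lies in $\mathcal U$ and takes values in $[1/4+\eta,\,3/4-\eta]$. In the monotone case, $f_*(t)-\eta t$ is nondecreasing. In the bounded variation case, $f_*$ has variation at most $1-6\eta$.

### D.2 Perturbations at unknown locations

Split $(0,1]$ into $K$ equal windows $I_k$. Split each window into $J$ equal cells $Q_{kj}$, each of length $\ell=1/(KJ)$. Fix $\delta>0$. For each label $u=(j,\xi)\in\{1,\dots,J\}\times\{-1,1\}$, let

$$
f_{k,u}=g_{kj}+\xi\delta1_{Q_{kj}}
$$

be a function on $I_k$ with values in $[1/4,3/4]$ such that

$$
\int_{I_k}(f_{k,u}-f_*)^2\le1/n. \tag{10}
$$

Draw independent uniform labels $u_k=(j_k,\xi_k)$. Set $f=f_{k,u_k}$ on $I_k$, and sample from $P_f$. Define the random representer

$$
\alpha=\sum_k\xi_k1_{Q_{kj_k}},\qquad\text{so that }\|\alpha\|_p=J^{-1/p}.
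$$

Let $g$ be the nonrandom function that equals $g_{kj}$ on $Q_{kj}$.

**Lemma 4.** *There is an absolute constant $C_0$ such that, under this joint law, every estimator $\hat f_n$ and every $r>0$ satisfy*

$$
P\Big(\langle\alpha,\hat f_n-f\rangle\le-\frac\delta{2J}\Big)\ge\frac12P(\|\hat f_n-g\|_2\le r)-C_0r\sqrt{n\ell}.
$$

*Proof.* Include any randomization in the data. Put $z_{kj}=\int_{Q_{kj}}(\hat f_n-g)$ and $Z=\sum_k\xi_kz_{kj_k}$. Then

$$
\langle\alpha,\hat f_n-f\rangle=Z-\delta/J,\qquad\sum_{k,j}z_{kj}^2\le\ell\,\|\hat f_n-g\|_2^2.
$$

The likelihood factorizes over windows, so the labels are independent given the data. Let $\pi_k$ be the posterior law of $u_k$. Put $\Delta_{kj}=\pi_k(j,1)-\pi_k(j,-1)$, and let $|\Delta|$ be the Euclidean norm of this array.

Given the data and all $j_k$, couple each $\xi_k$ maximally with a fair sign $\xi_k'$, independently across $k$. The sum $Z'=\sum_k\xi_k'z_{kj_k}$ is conditionally symmetric, and

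$$
E(|Z-Z'|\mid\text{data})\le\sum_{k,j}|\Delta_{kj}||z_{kj}|\le|\Delta|\sqrt\ell\,\|\hat f_n-g\|_2.
$$

Since $P(Z'\le0\mid\text{data})\ge1/2$, Markov's inequality gives

$$
P\Big(Z\le\frac\delta{2J}\Big)\ge\frac12P(\|\hat f_n-g\|_2\le r)-\frac{2J}\delta\,r\sqrt\ell\,E|\Delta|. \tag{11}
$$

It remains to bound $E|\Delta|$. Fix $k$. Let $P_u$ be the sample law for the curve equal to $f_{k,u}$ on $I_k$ and to $f_*$ elsewhere. Let $\Lambda_u=dP_u/dP_{f_*}$, and let $\bar\Lambda$ be the average over the $2J$ labels. These ratios depend only on the observations in $I_k$, and $\pi_k(u)=\Lambda_u/(2J\bar\Lambda)$. By convexity of the reciprocal,

$$
E\Delta_{kj}^2=\frac1{4J^2}E_{f_*}\frac{(\Lambda_{j,1}-\Lambda_{j,-1})^2}{\bar\Lambda}\le\frac1{4J^2}\max_uE_u\Big(\frac{\Lambda_{j,1}}{\Lambda_u}-\frac{\Lambda_{j,-1}}{\Lambda_u}\Big)^2.
$$

Under $P_u$, the last two ratios have the form $\prod_i(1+b_i)$ and $\prod_i(1+c_i)$, for independent and identically distributed centered pairs $(b_i,c_i)$. All Bernoulli variances are at least $3/16$. With (10), this gives

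$$
E_ub_i^2\le22/n,\qquad E_uc_i^2\le22/n,\qquad E_u(b_i-c_i)^2\le22\delta^2\ell.
$$

Expand both products over subsets of observations. Terms from distinct subsets are orthogonal. For a subset of size $h$, telescoping bounds the second moment of the difference by $h^2(22/n)^{h-1}\cdot22\delta^2\ell$. Hence

$$
E\Delta_{kj}^2\le\frac1{4J^2}\sum_{h\ge1}\frac{n^h}{h!}\,h^2\Big(\frac{22}n\Big)^{h-1}22\delta^2\ell\le\frac{Cn\delta^2\ell}{J^2}.
$$

There are $1/\ell$ cells, so $E|\Delta|\le C\sqrt n\,\delta/J$. Substituting in (11) proves the lemma. ∎

### D.3 Proof of Theorem 3

Suppose the rate $r_n$ holds at every monotone curve with binary outcomes. Take $x$, $\mathcal U$, $\eta$ and $f_*$ from Section D.1, so that (8) and (9) hold on $\mathcal U$. Set

$$
K=\lceil n^{1/3}\rceil,\qquad\delta=\frac\eta{2K},\qquad J=\Big\lfloor\Big(\frac{\sqrt n\,\delta}{4x}\Big)^q\Big\rfloor\asymp n^{q/6}.
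$$

On the window $I_k=(t_k,t_k+1/K]$, define

$$
f_{k,u}(t)=f_*(t)-\eta(t-t_k)+\frac\eta K1\{t>e_{k,u}\}.
$$

Here $e_{k,u}$ is the left endpoint of $Q_{kj}$ if $\xi=1$, and its right endpoint if $\xi=-1$. The two signs give functions that differ by $2\delta1_{Q_{kj}}$, as Section D.2 requires.

Every resulting curve is the sum of $f_*(t)-\eta t$ and a nondecreasing step function, so it is monotone. Both $f$ and $g$ are uniformly within $\eta/K$ of $f_*$. Thus (10) holds, and all these curves belong to $\mathcal U$ for large $n$.

The choice of $J$ gives $\sqrt n\,\delta/(2J)\ge2x\|\alpha\|_p$. Applying (8) conditionally on the labels, the probability on the left of Lemma 4 is at most $1/8$. With $r=xr_n+2\eta/K$, condition (9) gives $P(\|\hat f_n-g\|_2\le r)\ge7/8$. Therefore

$$
\frac18\ge\frac7{16}-C_0\Big(xr_n+\frac{2\eta}K\Big)\sqrt{n\ell}.
$$

Since $\sqrt{n\ell}\asymp n^{(4-q)/12}\le n^{1/4}$, the last term tends to zero. This is a contradiction. ∎

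### D.4 Proof of Theorem 4

*Part (i).* Attainment was shown in Appendix C. For the lower bound, consider the noiseless outcomes $Y=h(T)$. Universality implies

$$
\sqrt n\,\Big\langle\alpha,\sum_ih(T_i)\omega_i-h\Big\rangle=O_p(1)
$$

for every nondecreasing $h$ with values in $[0,1]$. By linearity, this holds for every $h$ of bounded variation. Equip that space with the sum of the supremum norm and the variation, and let $x$ be given by the bilinear form of Lemma 3.

Split $(0,1]$ into $J=\lfloor(\sqrt n/(6x))^q\rfloor$ equal cells. For a cell $Q$, take $h=\alpha=1_Q$. The product of their norms is at most $3J^{-1/p}$. With probability at least $7/8$, therefore,

$$
\sum_{i:T_i\in Q}\langle1_Q,\omega_i\rangle\ge\frac1J-\frac{3xJ^{-1/p}}{\sqrt n}\ge\frac1{2J}.
$$

With probability at least $7/8$, the cell contains at most $8n/J$ observations. When both events occur, Cauchy–Schwarz gives $\sum_{i:T_i\in Q}\|\omega_i\|_2^2\ge1/(32n)$. By Markov's inequality, at least half the cells satisfy this bound with probability at least $1/2$. Thus

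$$
P\Big(\sum_i\|\omega_i\|_2^2\ge\frac J{64n}\Big)\ge\frac12.
$$

The law of the weights does not depend on the outcome distribution. Now let $Y_i=(1+\xi_i)/2$ for independent fair signs $\xi_i$. Given the weights, $\hat f_n-1/2$ is a fixed function plus $G=\frac12\sum_i\xi_i\omega_i$. Conditionally,

$$
E\|G\|_2^2=\frac14\sum_i\|\omega_i\|_2^2,\qquad E\|G\|_2^4\le3(E\|G\|_2^2)^2.
$$

By the Paley–Zygmund inequality, $\|G\|_2^2$ exceeds half its mean with probability at least $1/12$. Since $G$ is symmetric, adding a fixed function reduces this probability by at most a factor of two. The claim follows from $J/n\asymp n^{-(2-q)/2}$.

*Part (ii).* Apply Section D.1 to the bounded variation class, using only (8) with $p=2$. In Section D.2, take

$$
K=16x^2,\qquad\delta=\eta/K,\qquad J=\lceil n\delta^2/K\rceil,\qquad g_{kj}=f_*.
$$

Then $n\delta^2\ell\le1$, so (10) holds. The perturbations add at most $2\eta$ to the variation, and $\|f-f_*\|_2^2\le K/n$. All the curves therefore belong to $\mathcal U$ for large $n$.

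The ratio of $\sqrt n\,\delta/(2J)$ to $\|\alpha\|_2$ tends to $\sqrt K/2=2x$. Apply (8) and Lemma 4 with the constant $r=\delta/(16C_0)$. For large $n$, they give

$$
P(\|\hat f_n-f_*\|_2>r)\ge5/8
$$

under the mixture. The likelihood ratio of each component with respect to $P_{f_*}$ has second moment at most $(1+6K/n)^n\le e^{6K}$. By convexity, so does that of the mixture. Cauchy–Schwarz now yields

$$
P_{f_*}(\|\hat f_n-f_*\|_2>r)\ge(5/8)^2e^{-6K}
$$

for all large $n$. Hence the calibrator is inconsistent at $f_*$. ∎

### D.5 Proof of Corollary 1

Taking $\alpha=f$ in (1) shows that $\|f-\operatorname{Proj}_nf\|_2=O_p(n^{-1/4})$. Let $(\phi_j)$ be an orthonormal basis of $\mathcal H_n$. Using $N$ further observations, define

$$
\hat f_n=\sum_j\Big\{\frac1N\sum_iY_i\phi_j(T_i)\Big\}\phi_j.
$$

Given the model, this estimator has mean $\operatorname{Proj}_nf$. The conditional variance of $\langle\alpha,\hat f_n\rangle$ is at most $\|\alpha\|_2^2/N$, and the integrated conditional variance is at most $\dim\mathcal H_n/N$. The estimator is therefore $L^p$-universal, and

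$$
\|\hat f_n-f\|_2=O_p\Big(\sqrt{\dim\mathcal H_n/n}+n^{-1/4}\Big).
$$

Because $q>1$, the term $n^{-1/4}$ is negligible relative to both $n^{-(4-q)/12}$ and $n^{-(2-q)/4}$. Part (i) follows from Theorem 3. If the model does not depend on the outcomes, the estimator is linear, and part (ii) follows from Theorem 4(i). ∎
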